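# Guided by Each Other: An Exponential Separation between Joint and Stage-wise Training of Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The router and the experts of a Mixture-of-Experts (MoE) can be trained together, or in stages with one block frozen while the other learns. Recent theory shows that joint training can converge, but not that it achieves anything a few stages cannot. We prove that it can be exponentially more sample-efficient. In our setting the router reads a context and the experts read a token, both Gaussian in $\mathbb R^d$. For every $R$, we construct targets that a sigmoid-routed ReLU MoE learns from $\mathrm{poly}(d,R)$ samples, by joint SGD from random initialization followed by a convex refit of the output layer. Every procedure that uses $R$ stages of fresh data needs $e^{\Omega(d)}$ samples to improve appreciably on the zero predictor. This lower bound is information-theoretic. It holds for all architectures, losses and optimizers, even if the frozen block passes $\Omega(d)$ bits per sample to the block being trained.

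## 1 INTRODUCTION

Mixture-of-Experts (MoE) layers let a model grow by adding specialized sub-networks (Jacobs et al., 1991; Shazeer et al., 2017). A router decides how much each expert contributes to a prediction. Training such a layer is circular. An expert can specialize only on the inputs it is sent, and the router can choose well only among experts that have already specialized.

One can break the circle by freezing one block while training the other. Some systems fix the router from the start or after an initial phase (Roller et al., 2021; Dai et al., 2022; Xu et al., 2026), and several recovery guarantees use two to four separate phases (Makkuva et al., 2020; Kawata et al., 2025).

The alternative is joint training. Liao and Kyrillidis (2025) argue that it is preferable when tasks are combined in complicated ways, and they analyze it for a sigmoid router. In their dynamics, however, guidance runs one way. The experts make progress while the router is still uninformed, and the router follows. This leaves open the question that motivates their work: *can joint training learn an MoE that no procedure with few stages can learn?*

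**Contributions.** We show that it can, with an exponential gap in sample complexity, against any prescribed number of stages (Theorem 1). The positive side uses standard components: linear router scores, sigmoid gates, ReLU experts, the squared loss and mini-batch SGD. The negative side allows unlimited computation in every stage. The mechanism is two-way guidance along a path of related tasks, on which neither block can advance far ahead of the other.

The targets are constructed for the purpose, and the router has its own input, as in task-level routing (Kudugunta et al., 2021). Section 5 shows that an inverse-polynomial difference between the views of the two blocks is enough for the lower bound. It also shows that experts of bounded degree, such as the cubic experts of Liao and Kyrillidis, cannot produce such a gap.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Gaussian $L^2$ norm of a function. The sigmoid is $\pi$, the ReLU is $\sigma$, and the standard Gaussian density is $\varphi$. The letters $C,c$ and the symbols $O,\Omega,\Theta$ hide absolute constants. Gradients with respect to unit vectors are spherical gradients.

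## 2 RELATED WORKS

**Theory of Mixture-of-Experts.** Joint training has been analyzed for top-1 routing on clustered data (Chen et al., 2022), for soft routing with Hermite experts (Liao and Kyrillidis, 2025), and for gradient EM with linear experts (Candocia et al., 2026). Makkuva et al. (2020) and Kawata et al. (2025) analyze stage-wise algorithms. Chen et al. and Kawata et al. also separate an MoE from a single expert. To our knowledge, no earlier result separates joint from stage-wise training of an MoE.

**Feature Learning of Neural Networks.** In the staircase phenomenon (Abbe et al., 2022), learned features make further features visible. Our path of tasks is a continuous staircase that only the two blocks together can climb. Barak et al. (2022) give a parity problem on which layer-by-layer gradients vanish while end-to-end training succeeds experimentally. Redrawing the biases and refitting the output layer follows Damian et al. (2022). The near-orthogonality of periodic ridge functions is a standard source of hardness (Song et al., 2017; Shamir, 2018).

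**Lower Bounds on Rounds.** Our lower bound has the structure of pointer chasing (Nisan and Wigderson, 1993). Exponential costs of limited interaction are known in private and communication-limited learning (Joseph et al., 2020; Dagan and Feldman, 2020). Hidden paths and chains that are revealed piece by piece are classical in optimization (Aldous, 1983; Carmon et al., 2020). The main work here is to find one such problem that defeats every stage-wise procedure and is solved by ordinary SGD on an ordinary MoE.

## 3 PRELIMINARY AND SET-UP

**Student model.** The context $z$ and the token $x$ are independent $\mathcal N(0,I_d)$ vectors. The label $y\in\{\pm1\}$ has conditional mean $F(z,x)$. For a sharpness parameter $\gamma$ and unit vectors $v_i,w_i$, the student is

$$f(z,x)=\sum_{i=1}^m a_i\,\pi\big(\gamma(v_i^\top z-b_i)\big)\,\sigma(w_i^\top x-b_i'). \tag{1}$$

The loss is $\mathcal L(f)=\frac12\mathbb E(f-y)^2$, so the excess loss is $\frac12\|f-F\|^2$.

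**Joint training.** We take $m=\gamma^{15}$. No exponent in this paper has been optimized.

- *Joint phase.* Draw all $v_i,w_i$ independently and uniformly from the sphere. Set $b_i=b_i'=0$ and $a_i=\alpha:=\gamma^{-41}$. Run $T=\gamma^{18}$ steps of SGD on $\mathcal L$ with fresh batches of size $d\gamma^{85}$. Each step updates all $v_i$ and $w_i$ simultaneously and renormalizes them. Both blocks use the same constant step size, given in Appendix A.1.
- *Refit.* Draw all $b_i,b_i'$ independently and uniformly from $[-\gamma,\gamma]$. Fit $a$ over the unit ball by $\gamma^{40}$ steps of averaged projected SGD with step size $\gamma^{-37}$.

**Stage-wise training.** A block being trained sees its own input, the label and the output of the frozen block. We allow it to do anything with this information.

**Definition 1.** An *$R$-stage procedure* with parameters $(n,M)$ is a randomized algorithm of the following form. At the start of each stage it uses everything observed so far to freeze either the router or the experts.

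A frozen router is a list of $M$ Markov kernels $Q_1,\dots,Q_M$ from $(z,y)$ to $[M]$. The stage draws $n$ fresh samples, one at a time. For each sample the procedure sees $(x,y)$, chooses $a\in[M]$, and receives a message $\omega\sim Q_a(\cdot\mid z,y)$. A stage with frozen experts is the same with $z$ and $x$ exchanged.

After $R$ stages the procedure outputs an arbitrary function $\hat f\in L^2$ and unit vectors $\hat v,\hat w$.

If the frozen block has $m$ outputs of $b$ bits each, then $M=2^{mb}$ reveals all of them. The stage may then minimize any empirical loss exactly, over any architecture. One-pass training with top-$K$ routing needs only $M=(m2^b)^K$. Population gradients of $\mathcal L$ for very wide soft-routed models can also be estimated, by querying one frozen output at a time. Both blocks may be reinitialized or replaced between stages.

**Data and Teacher Model.** We first build a random path on the sphere. Let

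$$P(s)=\big((1-s)^2(1+2s),\ s(1-s)^2,\ s^2(3-2s),\ s^2(s-1)\big),\qquad s\in[0,1].$$

The vectors $P(0),P'(0),P(1),P'(1)$ are the standard basis of $\mathbb R^4$. Let $\Gamma:[0,1]\to\mathbb S^3$ be the curve $P/\|P\|$, reparametrized to have constant speed $\ell$.

Draw *knots* $E_0,\dots,E_L\in\mathbb R^{d\times2}$ in order. Each is a uniformly random orthonormal pair orthogonal to the preceding two knots. Put

$$p(k+s)=[E_k,E_{k+1}]\,\Gamma(s),\qquad k=0,\dots,L-1,\quad s\in[0,1].$$

Let $q$ be an independent copy of $p$. We call $U(t)=(p(t),q(t))$ the *trail*.

**Lemma 1.** The curve $p$ is $C^1$, has constant speed $\ell$, and has a $C$-Lipschitz derivative. With probability at least $1-CL^2e^{-cd}$, for all $s,t\in[0,L]$,

$$\|p(s)-p(t)\|\ge c\min\{|s-t|,1\},\qquad \|p(s)+p(t)\|\ge c. \tag{2}$$

The same holds for $q$.

Each point of the trail defines a task

$$S_t(z,x)=-\sin\big(\gamma p(t)^\top z\big)\cos\big(\gamma q(t)^\top x\big).$$

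This is a soft-routed MoE with two conflicting experts $\mp\cos(\gamma q(t)^\top x)$ and gates $\frac12(1\pm\sin(\gamma p(t)^\top z))$. The teacher is the last task, $F^\star=\frac12S_L$, with directions $(v^\star,w^\star)=U(L)$. The target is

$$F=F^\star+\frac{\varepsilon}{2L}\int_0^L e^{t/L-1}S_t\,dt+\lambda_1\sin\big(p(0)^\top z\big)+\lambda_2\sin\big(q(0)^\top x\big). \tag{3}$$

The numbers $\lambda_1,\lambda_2=\Theta(\gamma^{-6})$ are fixed in Appendix A.1. Under the hypotheses below, $|F-F^\star|\le\varepsilon/2$ everywhere and $\|F^\star\|^2=(1-e^{-4\gamma^2})/16$. Hence $|F|\le1$, and the zero predictor has error at most $\frac14+\frac\varepsilon2$.

## 4 MAIN RESULT: JOINT VERSUS STAGE-WISE TRAINING

**Theorem 1.** There are absolute constants $C_0,c_0>0$ with the following property. Let $R\ge1$, $L=R+1$ and $\varepsilon\in(0,\frac1{10}]$. Let $\gamma$ be an integer with

$$\max\{C_0,(L/\varepsilon)^3\}\le\gamma\le e^{c_0d},$$

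and put $D=\min\{d,\gamma^2\}$. Draw $F$ as in (3).

- (Joint training succeeds) Joint training uses $d\gamma^{O(1)}$ samples. With probability at least $1-1/\gamma$, it returns $\hat f$ with $\|\hat f-F\|\le\varepsilon$, and for every $i\in[m]$,
$$\|v_i-v^\star\|\le\gamma^{-1.4},\qquad \min_\pm\|w_i\pm w^\star\|\le\gamma^{-1.4}. \tag{4}$$
- (Stage-wise training fails) For every $R$-stage procedure with $n,M\le e^{c_0D}$, with probability at least $1-e^{-c_0D}$,
$$\|\hat f-F\|\ge\tfrac14-\varepsilon,\qquad |\hat v^\top v^\star|\le0.1,\qquad |\hat w^\top w^\star|\le0.1.$$

The probabilities are over the trail, the samples and the algorithm. The stage-wise procedure may know everything about the construction except the knots. Two choices of $\gamma$ are of particular interest.

**Polynomial versus exponential.** For $\gamma=\lceil\max\{\sqrt d,(L/\varepsilon)^3\}\rceil$, joint training needs $\mathrm{poly}(d,R,1/\varepsilon)$ samples and time. Stage-wise training fails with $e^{c_0d}$ samples. Here $R$ may be any polynomial in $d$.

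**Nearly linear versus super-polynomial.** For fixed $R,\varepsilon$ and $\gamma=\lceil\log d\rceil$, joint training needs $d\,\mathrm{polylog}(d)$ samples. Stage-wise training needs $d^{\Omega(\log d)}$.

### 4.1 Guided by Each Other: A Proof Sketch of Theorem 1

**A ridge in the landscape.** Since the output weights are small, each router-expert pair $u=(v,w)$ ascends its correlation with the label. Its correlation with task $t$ is proportional to

$$k(t)\approx\exp\big(-\tfrac{\gamma^2}{2}\|u-U(t)\|^2\big).$$

The tasks therefore form a ridge of width $1/\gamma$ that rises slowly toward the teacher. The two low-frequency terms in (3) bring a random pair to the foot of the ridge. If either $v$ or $w$ is held fixed, the other feels only a short piece of it.

**No stationary point along the way.** The ridge is curved, its sides are steep, and its relative slope is only $1/L$. We must show that its bends create no traps. At a stationary point, $u$ is essentially the normalized average of the nearby trail points, weighted by their contributions to the correlation. This is the mean-shift identity of Fukunaga and Hostetler (1975). Because the trail has constant speed, the leading effect of curvature then cancels, and the weighted average of $\partial_t\log k$ is $O(\gamma^{-0.7})$. Integration by parts shows that the same average is at most about $-1/L$ unless $u$ is at the teacher. The two estimates are incompatible.

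**One segment per stage.** A frozen block is chosen before its stage begins. It is therefore almost orthogonal to every task whose knots are still unknown. The likelihood of a binary label is linear in $F$, so these tasks can be deleted without noticeably changing what the stage observes. After $R$ stages the last knot is still unknown.

The complete proofs are in Appendices A and B.

## 5 SCOPE OF THE SEPARATION

### 5.1 The Number of Stages Is the Obstacle

Limited messages alone do not cause the failure.

**Proposition 1.** In the setting of Theorem 1, a $2T$-stage procedure with $M=\gamma^{O(1)}$ and $n=d\gamma^{O(1)}$ achieves (4) with probability at least $1-1/\gamma$.

*Proof.* Simulate the joint phase for one pair, using two stages per step. In the first, the frozen expert sends $\sigma(w^\top x)$. In the second, the frozen router sends $\pi(\gamma v^\top z)$. Both values are truncated at $\gamma$ and rounded to multiples of $\gamma^{-26}$. Sample means then estimate the two halves of the gradient in (6) with bias $O(\gamma^{-22})$. The sampling error is bounded as in Appendix A.5, and Lemma 6 applies. ∎

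For fixed $\varepsilon$ and $\gamma=\mathrm{poly}(R)$, the number of stages needed is thus polynomially related to the number of joint SGD steps.

### 5.2 The Two Views May Be Almost Identical

If the trained block saw both $z$ and $x$ exactly, it could run joint SGD internally. The same is true if a sample could be used in stages of both kinds. A lower bound for all architectures therefore needs some difference between the views. A very small one suffices.

**Proposition 2.** Suppose that the trained block also sees the input of the frozen block plus $\mathcal N(0,\delta^2I_d)$ noise, where $\delta\in(0,1]$. The second part of Theorem 1 still holds with $D=\min\{d,\gamma^2\delta^2\}$, provided $\gamma\le e^{c_0D}$.

The exponential separation thus survives with $\delta=1/\mathrm{poly}(d)$. The proof is in Appendix B.

### 5.3 Experts of Bounded Degree Give No Such Gap

**Proposition 3.** Let $N=\binom{d+k}{k}$. For any target, one stage with $n,M\le\mathrm{poly}(3^k,N,J,1/\tau)$ can, with probability $0.99$, answer $J$ adaptive queries $\mathbb E[y\,g(z)h(x)]$ to accuracy $\tau$. Here $\|g\|,\|h\|\le1$ and $h$ is a polynomial of degree at most $k$.

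*Proof.* Freeze the experts at an orthonormal basis $\psi_1,\dots,\psi_N$ of these polynomials. Gaussian hypercontractivity gives $\mathbb E\psi_a^4\le9^k$. So truncating and rounding $\psi_a$ to polynomially many values gives $\tilde\psi_a$ with $\|\tilde\psi_a-\psi_a\|\le\tau/(2N)$. For each query, estimate every $\mathbb E[yg\tilde\psi_a]$ to accuracy $\tau/(2N)$ from fresh samples. The variances are $O(1)$ because $z$ and $x$ are independent, so Chebyshev's inequality and a union bound suffice. Combine the estimates using the coefficients of $h$. ∎

If the experts have degree at most $k$, each coordinate of $\nabla\mathcal L$ is a label-free term plus a linear combination of such queries. For constant $k$, a single stage therefore simulates any error-tolerant joint gradient method with polynomial overhead.

## 6 CONCLUSION

We have shown that joint training of an MoE can save an exponential number of samples over every procedure with a prescribed number of stages. The router and the experts lead each other along a path of related tasks, and freezing either one hides the rest of the path. Three questions remain.

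**Shared inputs.** When both blocks read exactly the same input, any separation must depend on the architecture or the optimizer. For which ones does it hold?

**A single phase.** Our algorithm ends with a refit. Does the same guarantee hold when all parameters are trained throughout?

**Natural data.** The positive result needs only a smooth, self-avoiding path of tasks with growing weights. It would be useful to know whether real task mixtures contain such paths.

---

# Supplementary Materials

## A Proof of Theorem 1: Joint Training

### A.1 Proof Outline

We reduce training to noisy gradient ascent on an explicit function $\Phi$, locate its approximate stationary points, and then follow the iterates. Throughout, (2) holds for both curves and $\gamma$ is larger than a suitable absolute constant. Put

$$r=\gamma^{-0.9},\qquad\lambda=\gamma^{-3},\qquad\eta=\gamma^{-5},\qquad\zeta=\gamma^{-21}.$$

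A quantity is *negligible*, written $\mathrm{negl}$, if its size is at most $C\exp(-c\gamma^{0.2})$. It remains so after multiplication by a fixed power of $\gamma$.

For standard Gaussians $s,s'$ with correlation $\rho$, define

$$K_0(\rho)=\mathbb E[\pi(\gamma s)\sin s'],\quad K_1(\rho)=\mathbb E[\pi(\gamma s)\sin\gamma s'],\quad K_2(\rho)=-\mathbb E[\sigma(s)\cos\gamma s'].$$

Let $k_j=K_j/K_j(1)$ for $j=1,2$. Let $h_1=K_0/K_0'(1)$, $h_2(\rho)=\rho$ and $e(\rho)=\exp(-\gamma^2(1-\rho^2)/2)$. The next lemma is proved in Appendix C.

**Lemma 2.** We have $K_0'(1)=\Theta(1)$, $K_1(1)=\Theta(\gamma^{-1})$ and $K_2(1)=\Theta(\gamma^{-2})$. The function $k_1$ is odd and $k_2$ is even. For $j=1,2$:

- (a) On $[\frac34,1]$, $k_j>0$ and $k_j'/k_j=\gamma^2\rho+O(1)$.
- (b) On $[-1,1]$, $|k_j|\le1$, $|k_j'|\le C\gamma^2$ and $|k_j|+|k_j'|+|k_j''|\le C\gamma^4e(\rho)$.
- (c) On $[-1,1]$, $\frac12\le h_j'\le2$ and $|h_j''|\le C$. Also $h_j'(1)=1$.

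Set

$$Z=\tfrac12K_1(1)K_2(1)=\Theta(\gamma^{-3}),\qquad \lambda_1=\frac{Z\lambda}{\varphi(0)K_0'(1)},\qquad\lambda_2=4e^{1/2}Z\lambda .$$

The step size of the joint phase is $\eta/(\alpha Z)$.

For $u=(v,w)$ write $\phi_u=\pi(\gamma v^\top z)\sigma(w^\top x)$ and

$$\rho_1(t)=v^\top p(t),\qquad \rho_2(t)=w^\top q(t),\qquad k(t)=k_1(\rho_1(t))\,k_2(\rho_2(t)).$$

Let $\nu$ be the measure on $[0,L]$ with density $A(t)=\frac\varepsilon Le^{t/L-1}$ and an additional unit atom at $L$. We have $\mathbb E\sigma(s)=\varphi(0)$, $\mathbb E\pi(\gamma s)=\frac12$ and $\mathbb E[\sigma(s)\sin s']=\frac12e^{-1/2}\rho$. Hence $\mathbb E[y\phi_u]=Z\Phi(u)$, where

$$\Phi=\Psi+\lambda H,\qquad \Psi(u)=\int k\,d\nu,\qquad H(u)=h_1(\rho_1(0))+h_2(\rho_2(0)).$$

Let $H_{\max}=H(U(0))$ and $\Delta=\|u-U(0)\|$. By Lemma 2(c),

$$\Delta^2/4\le H_{\max}-H(u)\le\Delta^2,\qquad\|\nabla H(u)\|\le2\Delta. \tag{5}$$

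Appendix A.5 shows that, with high probability, every pair evolves by

$$u^+=\mathrm{normalize}\big(u+\eta(\nabla\Phi(u)+\xi)\big),\qquad\|\xi\|\le\zeta. \tag{6}$$

Here $\xi$ is a tangent vector, and the two components of $u$ are normalized separately.

### A.2 The Landscape near the Trail

Call $u$ *near the trail* if $\|u-(\pm p(t),\pm q(t))\|<r$ for some $t$ and some choice of the two signs.

**Lemma 3.** If $u$ is not near the trail, then $k(t)$ and $\nabla_uk(t)$ are negligible for all $t$.

If $\|u-U(t_0)\|=O(r)$, there is an interval $I\subseteq[0,L]$ of length $O(r)$, containing $t_0$, with the following properties. Outside $I$, the quantities $k$, $\nabla_uk$ and $\partial_tk$ are negligible. On $I$ we have $k>0$ and

$$\nabla_u\log k=\gamma^2\big(p(t)-\rho_1(t)v,\ q(t)-\rho_2(t)w\big)+O(\gamma^2r^3), \tag{7}$$

$$\partial_t\log k=\gamma^2\,u^\top U'(t)+O(\gamma^2r^3). \tag{8}$$

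*Proof.* We have $1-\rho_1^2\ge\frac12\min_\pm\|v\pm p(t)\|^2$, and likewise for $\rho_2$. So Lemma 2(b) makes $k$ and its derivatives negligible whenever one of the two distances is at least $r/2$. This proves the first claim. By (2), it also covers every $t$ with $|t-t_0|>C'r$, for a large enough constant $C'$.

Let $I$ be the set of remaining $t$. On $I$ we have $\|u-U(t)\|=O(r)$, so $\rho_j=1-O(r^2)$. Lemma 2(a) gives $k_j'/k_j=\gamma^2(1+O(r^2))$. Finally, $\nabla_v\rho_1=p(t)-\rho_1v$ and $\rho_1'=v^\top p'(t)=(v-p(t))^\top p'(t)$ are both $O(r)$, and likewise for $\rho_2$. The chain rule gives (7) and (8). ∎

**Lemma 4.** Fix a constant $C_1\ge1$. Suppose that

$$\Phi(u)\ge\lambda(H_{\max}-C_1r^2),\qquad\|\nabla\Phi(u)\|\le\gamma^{-6}.$$

Then $\min_\pm\|u-(v^\star,\pm w^\star)\|=O(r^2)$.

*Proof.* Whenever the second part of Lemma 3 applies, let $\mu$ be the positive measure $k\,d\nu$ restricted to $I$, and let $|\mu|$ be its mass. By (7),

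$$\nabla\Psi=\gamma^2\int(U(t)-u)\,d\mu+O(\gamma^2r^2|\mu|)+\mathrm{negl}. \tag{9}$$

Since $U'$ is Lipschitz, every probability measure $\mu'$ on $I$ with mean $\bar t$ satisfies

$$\int U\,d\mu'=U(\bar t)+O(r^2). \tag{10}$$

**Step 1: $u$ is within $1/\gamma$ of the trail.** Suppose first that $\Delta^2\le8C_1r^2$, and apply Lemma 3 with $t_0=0$. Lemma 2(c) gives $\nabla H=U(0)-u+O(r^2)$. Let $\tilde\mu$ be $\gamma^2\mu$ plus an atom of mass $\lambda$ at $0$. Then

$$\nabla\Phi=\int(U(t)-u)\,d\tilde\mu+O(r^2|\tilde\mu|)+\mathrm{negl}.$$

Divide by $|\tilde\mu|\ge\lambda$ and use (10). This gives $\|u-U(\bar t)\|\le\gamma^{-3}+O(r^2)\le1/\gamma$ for some $\bar t$.

Suppose instead that $\Delta^2>8C_1r^2$. By (5), $\Psi(u)\ge\lambda\Delta^2/8\ge\lambda r^2$. This is not negligible, so $u$ is near the trail. The sign in front of $p$ must be $+$, since otherwise Lemma 3 and the parity of $k_1,k_2$ give $\Psi\le\mathrm{negl}$. Replacing $q$ by $-q$ changes neither $\Psi$ nor (2). From here on we use $H$ only through the size of its gradient, so we may assume that the other sign is $+$ as well. Now $\|\nabla\Psi\|\le\gamma^{-6}+2\lambda\Delta\le3\lambda\Delta$ and $|\mu|\ge\lambda\Delta^2/16$. By (9) and (10),

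$$\|u-U(\bar t)\|\le\frac{48}{\gamma^2\Delta}+O(r^2)=O(\gamma^{-1.1})\le1/\gamma .$$

In both cases, Lemma 2(a) gives $k(t)\ge c$ for $|t-\bar t|\le1/\gamma$. Since $A\ge c\gamma^{-1/3}$, we obtain $|\mu|\ge c\gamma^{-4/3}$.

**Step 2: curvature cancels.** Let $\mathbb E_\mu$ denote the average under $\mu/|\mu|$, and now let $\bar t=\mathbb E_\mu t$. We have $\|\nabla\Psi\|\le C\lambda\le\gamma^2r^3|\mu|$. So (7) gives

$$\mathbb E_\mu p=(\mathbb E_\mu\rho_1)\,v+O(r^3),\qquad\mathbb E_\mu\rho_1=1-O(r^2), \tag{11}$$

and likewise for $q$. With (10), this shows that $u=U(\bar t)+O(r^2)$.

Let $s,t$ be independent with law $\mu/|\mu|$. Since $p^\top p'=0$,

$$(\mathbb E_\mu p)^\top\mathbb E_\mu p'=-\tfrac12\,\mathbb E\big[(p(t)-p(s))^\top(p'(t)-p'(s))\big].$$

We have $p(t)-p(s)=\frac{t-s}2(p'(t)+p'(s))+O(r^2)$ and $p'(t)-p'(s)=O(r)$. Constant speed makes $p'(t)+p'(s)$ orthogonal to $p'(t)-p'(s)$. The right side above is therefore $O(r^3)$. By (11), $v^\top\mathbb E_\mu p'=O(r^3)$. The same holds for $w$ and $q$, so (8) yields

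$$\big|\mathbb E_\mu\,\partial_t\log k\big|=O(\gamma^2r^3)=O(\gamma^{-0.7}). \tag{12}$$

**Step 3: the slope does not cancel.** Since $A'=A/L$, integration by parts gives

$$\int\partial_tk\,d\nu=-\frac{\Psi}{L}-A(0)k(0)+\Big[\partial_tk(L)+\big(A(L)+\tfrac1L\big)k(L)\Big].$$

Here $k(0)\ge-\mathrm{negl}$. If $L\notin I$, the bracket is negligible. If $L\in I$, then (8), $U^\top U'=0$ and $u=U(\bar t)+O(r^2)$ give

$$\partial_t\log k(L)=\gamma^2\big(-2\ell^2(L-\bar t)+O(r^2)\big).$$

If $L-\bar t\ge C_2r^2$ for a large constant $C_2$, this is at most $-\gamma^{0.2}$, and the bracket is negative.

In either of these cases, dividing by $|\mu|$ gives $\mathbb E_\mu\partial_t\log k\le-1/L+\mathrm{negl}$. Since $1/L\ge\gamma^{-1/3}$, this contradicts (12). Hence $L-\bar t<C_2r^2$, and $u=U(L)+O(r^2)$. ∎

### A.3 Initialization Property

**Lemma 5.** Let $(v_0,w_0)$ be a uniformly random pair of unit vectors, and let $\mathcal P=\mathrm{span}\{v_0,p(0)\}$. With probability at least $1-C(L/r)e^{-cd}$:

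- $v_0^\top p(0)\ge-\frac12$ and $w_0^\top q(0)\ge-\frac12$;
- every $t$ with $\mathrm{dist}(p(t),\mathcal P)\le2r$ satisfies $t\le Cr$.

*Proof.* The first claim is concentration on the sphere. For the second, let $p_\perp(t)$ be the component of $p(t)$ orthogonal to $p(0)$. By (2), $\|p_\perp(t)\|\ge c\min\{t,1\}$. The direction of $\mathcal P$ orthogonal to $p(0)$ is uniformly distributed. So for fixed $t$ we have $\mathrm{dist}(p(t),\mathcal P)\ge\frac12\|p_\perp(t)\|$, except with probability $Ce^{-cd}$. Take a union bound over the multiples of $r$ in $[0,L]$, and use that $p$ is $\ell$-Lipschitz. ∎

### A.4 Following the Trail

**Lemma 6.** Any sequence that obeys (6) and starts as in Lemma 5 satisfies (4) after $T$ steps.

*Proof.* **Phase 1: reaching the trail.** Until the iterate is first near the trail, $\nabla\Psi$ is negligible. With $\rho=v^\top p(0)$, the tangent step of $v$ is then

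$$g=\eta\lambda h_1'(\rho)(p(0)-\rho v)+g',\qquad\|g'\|\le2\eta\zeta .$$

Thus

$$\rho^+\ge\rho+g^\top p(0)-\|g\|^2\ge\rho+\tfrac14\eta\lambda(1-\rho^2)-3\eta\zeta.$$

It follows by induction that $\rho\ge-\frac12$ and

$$1-\rho^+\le(1-\eta\lambda/8)(1-\rho)+3\eta\zeta .$$

The same holds for $w^\top q(0)$. After $T_1=\lceil16\log\gamma/(\eta\lambda)\rceil$ such steps, both overlaps would exceed $1-2\gamma^{-2}$. So the iterate is near the trail at some first time $T_0\le T_1$.

Up to that time,

$$\mathrm{dist}(v^+,\mathcal P)\le(1+\eta\lambda)\,\mathrm{dist}(v,\mathcal P)+2\eta\zeta.$$

At time $T_0$ this distance is at most $(2\zeta/\lambda)e^{\eta\lambda T_1}=O(\gamma^{-2})\le r$. By Lemma 5, the nearby trail point has $t\le Cr$. Both signs are $+$, because both overlaps are at least $-\frac12$. Hence $\Delta=O(r)$, and $\Psi\ge-\mathrm{negl}$ by Lemma 3. By (5), there is an absolute constant $C_1$ such that, at time $T_0$,

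$$\Phi\ge\lambda\big(H_{\max}-(C_1-1)r^2\big).$$

**Phase 2: climbing.** By Lemma 2, the map $u\mapsto\Phi(\mathrm{normalize}(u))$ has Hessian $O(\gamma^4)$ wherever both components have norm at least $1$. Since $\eta=\gamma^{-5}$, every step satisfies

$$\Phi(u^+)\ge\Phi(u)+\tfrac\eta4\|\nabla\Phi(u)\|^2-\eta\zeta^2. \tag{13}$$

Over the whole run, $\Phi$ can therefore fall by at most $T\eta\zeta^2=\gamma^{-29}\le\lambda r^2$. So the first hypothesis of Lemma 4 holds from time $T_0$ on.

If the second hypothesis failed at every later step, then (13) would raise $\Phi$ by at least $(T-T_1)\gamma^{-17}/8\ge\gamma/16$. This is impossible, since $\Phi=O(1)$. Hence some iterate lies within $O(r^2)$ of $(v^\star,\pm w^\star)$.

**Phase 3: staying.** For every $u$, Lemma 3 and parity show that $k$ is negligible outside an interval of length $O(r)$. Since $|k|\le1$ and $A\le1$, we get

$$\Phi(u)=k(L)+O(r).$$

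At the iterate just found, $k(L)\ge1-O(\gamma^2r^4)\ge1-r$. By (13), the final iterate also has $k(L)\ge1-O(r)$. Lemma 2 then forces $\rho_1(L)\ge\frac34$, $|\rho_2(L)|\ge\frac34$ and $\gamma^2(1-|\rho_j(L)|)=O(r)$. Both distances in (4) are therefore $O(\sqrt r/\gamma)=O(\gamma^{-1.45})$. ∎

### A.5 Sampling Error and the Refit

**Sampling error.** For the pair $u$, the SGD step before normalization is $\eta$ times the batch average of $Z^{-1}(y-f)\nabla_u\phi_u$. The term with $y$ has mean $\nabla\Phi(u)$.

Every unit directional derivative of $\phi_u$ has $L^2$ norm $O(\gamma)$, and $f$ has $L^4$ norm $O(\alpha m)$. So the term with $f$ has mean of norm $O(\alpha m\gamma^4)=O(\gamma^{-22})$. The second moment of one summand is $O(\gamma^8d)$. By Chebyshev's inequality and a union bound, (6) holds for all pairs and all steps except with probability

$$O\Big(\frac{mT\gamma^8d}{d\gamma^{85}\zeta^2}\Big)=O(\gamma^{-2}).$$

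Lemmas 1 and 5 fail with total probability at most $\gamma^{O(1)}e^{-cd}$, which is $O(\gamma^{-2})$ if $c_0$ is small. Lemma 6 now gives (4).

**Good output weights exist.** Let $\Lambda$ be a logistic random variable, with density $\pi'$. Its characteristic function is

$$\chi(\rho)=\prod_{j\ge1}(1+\rho^2/j^2)^{-1}>0.$$

Fix a smooth cutoff $\theta$ with bounded first two derivatives, equal to $1$ on $[-\gamma/2,\gamma/2]$ and supported in $(-\gamma,\gamma)$. Put

$$G_1(s)=\theta(s)\sin(\gamma s)/\chi(1),\qquad G_2(s)=-\tfrac12\theta(s)\cos(\gamma s).$$

Integration by parts gives

$$\tilde G_1(s):=\int G_1'(b)\,\pi(\gamma(s-b))\,db=\mathbb E\,G_1(s-\Lambda/\gamma),\qquad\int G_2''(b)\,\sigma(s-b)\,db=G_2(s).$$

The function $\tilde G_1$ is bounded, and it equals $\sin(\gamma s)+\mathrm{negl}$ for $|s|\le\gamma/4$. By (4), for every $i$,

$$\big\|\tilde G_1(v_i^\top z)\,G_2(w_i^\top x)-F^\star\big\|\le2\gamma^{-0.4}.$$

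Let $f^\circ$ be the student with $a_i^\circ=4\gamma^2G_1'(b_i)G_2''(b_i')/m$. Then $|a_i^\circ|\le C\gamma^5/m$, so $\|a^\circ\|\le1$. Over the random biases, the $m$ summands of $f^\circ$ are independent, with means $\tilde G_1(v_i^\top z)G_2(w_i^\top x)/m$ and norms $O(\gamma^6/m)$. Their total variance is $O(\gamma^{12}/m)=O(\gamma^{-3})$. By Markov's inequality, except with probability $O(\gamma^{-2})$,

$$\|f^\circ-F\|\le\varepsilon/2+2\gamma^{-0.4}+\gamma^{-1/2}.$$

**The refit finds them.** We use the standard bound for convex stochastic optimization over the unit ball (Nemirovski et al., 2009). If the stochastic gradients have second moment at most $G^2$, then $N$ steps of averaged projected SGD with step size $\beta$ have expected suboptimality at most $2/(\beta N)+\beta G^2/2$.

Each feature in (1) has $L^4$ norm $O(\gamma)$, so $G^2=O(m^2\gamma^4)=O(\gamma^{34})$. The expected suboptimality is therefore $O(\gamma^{-3})$. Except with probability $O(\gamma^{-2})$, we get $\|\hat f-F\|^2\le\|f^\circ-F\|^2+1/\gamma$. Since $\varepsilon\ge\gamma^{-1/3}$, this gives $\|\hat f-F\|\le\varepsilon$. All the failure probabilities sum to at most $1/\gamma$. ∎

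## B Proof of Theorem 1: Stage-wise Training

**Lemma 7.** Condition on the knots of both curves with index less than $j$, and let $t\ge j$. For every fixed unit vector $v$,

$$\Pr\big(|v^\top p(t)|\ge0.1\big)\le Ce^{-cd}. \tag{14}$$

Let $s_p(z)=\sin(\beta p^\top z+\vartheta(p))$, for any frequency $\beta$ and any phase function $\vartheta$. For every fixed $g\in L^2$,

$$\mathbb E\,\big|\langle g,s_{p(t)}\rangle\big|\le C\|g\|\,e^{-c\min\{d,\beta^2\}}. \tag{15}$$

The same holds for $q$.

*Proof.* The vector $p(t)$ is a combination of at most four columns of knots with index at least $j$, with a unit coefficient vector. Given the earlier knots, each such column is uniform on the sphere of a subspace of dimension at least $d-4$. Its inner product with $v$ exceeds $0.05$ in absolute value with probability at most $Ce^{-cd}$. This proves (14).

For unit vectors $p,\tilde p$, the Gaussian characteristic function gives

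$$|\langle s_p,s_{\tilde p}\rangle|\le e^{-\beta^2(1-|p^\top\tilde p|)}.$$

Let $p,\tilde p$ be conditionally independent copies of $p(t)$, and let $\Sigma=\mathbb E[s_p\otimes s_p]$. Then

$$\mathbb E\langle g,s_p\rangle^2\le\|g\|^2\|\Sigma\|_{\mathrm{HS}}=\|g\|^2\big(\mathbb E\langle s_p,s_{\tilde p}\rangle^2\big)^{1/2}\le\|g\|^2\big(e^{-\beta^2}+Ce^{-cd}\big)^{1/2}.$$

This proves (15). ∎

Write $\kappa=Ce^{-cD}$ for the bound in (15) with $\beta=\gamma$ and $\|g\|=1$. Choosing the phase covers both sines and cosines.

**A truncated experiment.** For $1\le j\le R$, let

$$F_j=F-\tfrac12\int_{(j,L]}S_t\,d\nu(t).$$

Then $|F_j|\le1$, and $F_j$ depends only on the knots with index at most $j$. In the *truncated experiment*, the labels in stage $j$ have conditional mean $F_j$ in place of $F$. By induction, everything that precedes stage $j$ in this experiment is a function of the knots with index less than $j$ and of independent randomness. This includes the block frozen for stage $j$.

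**The two experiments are close.** Suppose that stage $j$ freezes the router. The other case is symmetric. Fix the trail, the history and the internal randomness of the procedure, so that $a$ is a function of $(x,y)$. With respect to the law of $x$, the next observation $(x,y,\omega)$ has density

$$\mathbb E_z\Big[Q_a(\omega\mid z,y)\,\frac{1+yF(z,x)}2\Big].$$

This is affine in $F$. Replacing $F$ by $F_j$ therefore changes the law in total variation by at most

$$\tau_j=\sum_{y\in\{\pm1\}}\ \sum_{a,\omega\in[M]}\ \int_{(j,L]}\Big|\mathbb E_z\big[Q_a(\omega\mid z,y)\sin(\gamma p(t)^\top z)\big]\Big|\,d\nu(t).$$

The bound $\tau_j$ depends only on the trail and the frozen block. It does not depend on what the procedure learns during the stage. In the truncated experiment, (15) gives $\mathbb E\tau_j\le4M^2\kappa$.

Run both experiments on the same trail, and couple each observation maximally for as long as the histories agree. They differ with probability at most $4RnM^2\kappa$.

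**The truncated experiment fails.** Its output depends only on the knots with index at most $R=L-1$ and on independent randomness. Apply Lemma 7 with $j=t=L$. By (14), both overlaps are at most $0.1$ except with probability $Ce^{-cd}$.

If $\hat f=0$, the error bound is immediate. Otherwise put $g=\hat f/\|\hat f\|$. Applying (15) to $g(\cdot,x)$ for each $x$ gives

$$\mathbb E|\langle g,F^\star\rangle|\le\kappa\,\mathbb E_x\|g(\cdot,x)\|\le\kappa .$$

So $|\langle g,F^\star\rangle|\le\varepsilon/4$ except with probability $4\kappa/\varepsilon$. In that case the distance from $F^\star$ to the line through $g$ is at least $\|F^\star\|-\varepsilon/4$. Hence

$$\|\hat f-F\|\ge\|F^\star\|-\tfrac\varepsilon4-\tfrac\varepsilon2\ge\tfrac14-\varepsilon .$$

Finally, $R$ and $1/\varepsilon$ are at most $\gamma$, and $\gamma\le e^{c_0D}$ when $C_0$ is large. The total exceptional probability is at most $Ce^{(4c_0-c)D}$. This is at most $e^{-c_0D}$ for small $c_0$ and large $C_0$. ∎

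**Proof of Proposition 2.** Let $\tilde z$ be the noisy copy of $z$, and include it in the observation. Given $\tilde z$,

$$z=\frac{\tilde z}{1+\delta^2}+\frac{\delta}{\sqrt{1+\delta^2}}\,z',\qquad z'\sim\mathcal N(0,I_d).$$

As a function of $z'$, $\sin(\gamma p^\top z)$ has the form $s_p$ of Lemma 7, with $\beta\ge\gamma\delta/\sqrt2$. In the definition of $\tau_j$, condition the inner expectation on $\tilde z$, and average the absolute value over $\tilde z$. Then (15) applies for each $\tilde z$, and the rest of the proof is unchanged. ∎

## C Auxiliary Results

**Proof of Lemma 1.** The curve $P$ is an invertible linear image of $(1,s,s^2,s^3)$. So $P(s)$ is linearly independent of $P'(s)$, and of $P(s')$ for $s'\ne s$. Hence $\Gamma$ is smooth, and $\Gamma(s)\ne\pm\Gamma(s')$ for $s\ne s'$. At an integer $k$, both adjacent segments have $[p(k),p'(k)/\ell]=E_k$. This proves the smoothness claims.

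Any two consecutive segments are an isometric image of one fixed regular $C^1$ curve in $\mathbb R^6$. Distinct points of this curve are neither equal nor antipodal, because the first coordinate of $P$ is positive on $[0,1)$. Compactness gives (2) when $s$ and $t$ lie in the same or in consecutive segments.

Otherwise $p(s)$ and $p(t)$ are built from disjoint sets of knots. Except with probability $CL^2e^{-cd}$, all inner products between columns of different knots are at most $\frac18$ in absolute value. Then $|p(s)^\top p(t)|\le\frac12$. ∎

**Proof of Lemma 2.** We use Price's (1958) identity

$$\frac{d}{d\rho}\mathbb E[f(s)g(s')]=\mathbb E[f'(s)g'(s')],$$

where derivatives may be distributional. We also use $\mathbb E[\cos\beta s'\mid s]=e^{-\beta^2(1-\rho^2)/2}\cos(\beta\rho s)$. Put

$$\chi_\gamma(\rho)=\int\pi'(a)\cos(\rho a)\,\varphi(a/\gamma)\,da=\varphi(0)\chi(\rho)+O(\gamma^{-2}).$$

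On $[-1,1]$ we have $\chi_\gamma=\Theta(1)$ and $|\chi_\gamma'|\le C$. The two identities give

$$K_0'(\rho)=e^{-(1-\rho^2)/2}\chi_\gamma(\rho/\gamma),\qquad K_1'(\rho)=\gamma\,e(\rho)\chi_\gamma(\rho),\qquad K_2''(\rho)=\gamma^2\varphi(0)\,e(\rho).$$

The first formula proves (c), since $e^{-1/2}>\frac12$. Replacing $s'$ by $-s'$ shows that $K_1$ is odd and $K_2$ is even. In particular $K_1(0)=K_2'(0)=0$, and independence gives $K_2(0)=-\varphi(0)e(0)$. Since $e$ increases with $|\rho|$, we obtain

$$|K_1|,|K_1'|\le C\gamma\,e,\qquad|K_1''|\le C\gamma^3e,\qquad|K_2|,|K_2'|,|K_2''|\le C\gamma^2e. \tag{16}$$

Let $\frac14\le a\le\rho-\frac14$, and let $g$ satisfy $|g|,|g'|\le C$ on $[a,1]$. Integrating by parts with $e'(s)=\gamma^2s\,e(s)$ gives

$$\int_a^\rho g(s)e(s)\,ds=\gamma^{-2}e(\rho)\big(g(\rho)/\rho+O(\gamma^{-2})\big).$$

By (16), the values of the kernels at $a$ are exponentially small in $\gamma^2$ relative to $e(\rho)$. Take $a=\frac14$ to compute $K_1$ and $K_2'$ on $[\frac12,1]$, and then $a=\frac12$ to compute $K_2$ on $[\frac34,1]$. Up to factors $1+O(\gamma^{-2})$, the results are

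$$K_1=\frac{\chi_\gamma(\rho)e(\rho)}{\gamma\rho},\qquad K_2'=\frac{\varphi(0)e(\rho)}{\rho},\qquad K_2=\frac{\varphi(0)e(\rho)}{\gamma^2\rho^2}.$$

This proves (a) and the orders of $K_1(1)$ and $K_2(1)$. Dividing (16) by these values gives the last bound in (b). The other two bounds in (b) follow from that bound when $|\rho|\le\frac34$, and from (a) and parity when $|\rho|\ge\frac34$. ∎
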